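# Momentum Can Drive Normalized Steepest Descent Uphill at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is thought to help normalized steepest descent (NSD) by averaging out oscillations in sharp directions. We show that it can also turn these oscillations into steady motion in the wrong direction. For every $\beta\in(0,1)$, full-batch `Signum` and `Muon` send the loss of a fixed convex quadratic to $+\infty$ from an open set of starting points. Without momentum this is impossible in every norm. No linear redesign of the buffer keeps the benefit and removes the defect: **every linear filter that widens the stability window of the momentum-free method admits robust uphill orbits.** Among filters with nonnegative weights, the ones that never climb are exactly the finite windows that are symmetric under time reversal.

## 1. Introduction

`Signum`, `Lion` and `Muon` average past gradients and pass the average to a normalized steepest-descent oracle [2, 3, 9]. A recent paper [1] explains why this helps even without gradient noise. On a quadratic valley with one sharp and one flat direction, momentum widens the stability window of normalized gradient descent from $2$ to $2(1+\beta)/(1-\beta)$ and speeds up its oscillating trajectories. On a rotated copy of the valley, it frees sign descent from a cycle that makes no progress.

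The experiments in [1] also show longer oscillation periods for `Signum` and `Muon`, and that paper expects averaging to remain beneficial there. A longer cycle, however, need not consist of pairs of opposite steps. It can have a net displacement along the valley, and nothing obviously ties that displacement to the slope. We therefore ask:

*Can momentum make a normalized optimizer travel up a convex valley, and can a better buffer prevent this while still delaying oscillation?*

The answers are yes and no, respectively. Earlier examples of ascent for sign-type methods use noise, nonsmooth or changing losses, or an update that is not steepest descent (Appendix A). Here the loss is one convex quadratic, and both the gradients and the oracle are exact.

**Contributions.** Section 2 shows that `Signum` climbs the three-dimensional version of the valley in [1] for every $\beta\in(0,1)$ (Theorem 1). In higher dimension it climbs at a normalized stepsize that stays bounded as $\beta\to1$, far inside the window of [1] (Theorem 3). Section 3 contains the main results. Theorem 4 shows that every linear filter with a stability window larger than $2$ climbs, and Theorem 5 classifies the averaging filters that never do.

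## 2. A general mechanism for uphill drift in NSD

Let $f(\theta)=\frac12\theta^\top H\theta-\langle c,\theta\rangle$ with $H\succeq0$, and write $g_t=\nabla f(\theta_t)$. A *filter* is a real, exponentially decaying sequence $(w_j)_{j\ge0}$ with $\sum_jw_j=1$. We set $w_j=0$ for $j<0$. Given a norm, NSD with filter $w$ is

$$m_t=\sum_{j\ge0}w_jg_{t-j},\qquad u_t\in\arg\max_{\|u\|\le1}\langle m_t,u\rangle,\qquad \theta_{t+1}=\theta_t-\eta u_t. \tag{1}$$

The *standard initialization* sets the stored gradients $g_{-1},g_{-2},\dots$ to zero. Vanilla NSD has $w=(1,0,0,\dots)$, and the exponential moving average (EMA) has $w_j=(1-\beta)\beta^j$. Nesterov momentum, the `Lion` buffer, mixtures of EMAs and gradient-difference corrections are also filters.

The $\ell_\infty$ norm gives $u_t=\operatorname{sgn}(m_t)$. This is `SignGD` without momentum and `Signum` with the EMA. Our examples for the sign oracle transfer to `Muon` with the exact polar factor: on the loss $X\mapsto f(\operatorname{diag}X)$ the buffer is an invertible diagonal matrix, whose polar factor is its sign.

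**Stability window.** Put

$$W(z)=\sum_jw_jz^j,\qquad G(z)=\frac{zW(z)}{1-z}.$$

Near the valley floor, the sharp coordinate in the Euclidean model of [1] linearizes to $x_{t+1}=x_t-\rho\sum_jw_jx_{t-j}$, where $\rho$ is the rescaled sharpness. The *stability window* of the filter is the first value of $\rho$ at which this recursion loses stability:

$$\rho^\star(w)=\inf\{\rho>0:\ 1-z+\rho zW(z)=0\text{ for some }|z|\le1\}. \tag{2}$$

It equals $2$ without momentum and $2(1+\beta)/(1-\beta)$ for the EMA.

**Mechanism: the oracle rectifies a skewed buffer.** Suppose one gradient coordinate runs periodically through $(a,0,-a)$, plus a small constant slope. In steady state, the EMA turns the oscillating part into

$$\frac{a(1-\beta)}{1+\beta+\beta^2}\,(1,\ \beta,\ -1-\beta).$$

This signal is smaller than the input and still has mean zero, but it is positive two steps out of three. The sign oracle ignores size, so the coordinate drifts at speed $\eta/3$ in a direction that does not depend on the slope. Our constructions make the optimizer generate such signals itself.

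**Uphill orbits.** An *uphill orbit* is a solution $(\theta_t)_{t\in\mathbb Z}$ of (1) for which $g_t$ and $u_t$ have a common period $K$ and $f(\theta_{t+K})>f(\theta_t)$. The displacement over a period is then a fixed vector in $\ker H$, so the loss grows linearly.

For the sign oracle, the orbit is *strict* if no coordinate of any $m_t$ vanishes. Strict orbits are robust. If $\theta_0$ and the stored gradients are perturbed by a uniformly small amount, induction shows that every $u_t$ is unchanged, and the loss grows at the same rate.

We say that a filter **climbs** if the sign oracle with that filter has a strict uphill orbit on some convex quadratic. By rescaling $\theta$, this property does not depend on $\eta$.

### 2.1. Case study: a valley with several sharp directions

Consider

$$f(\theta)=\tfrac12\theta^\top H\theta-b\langle\mathbf 1,\theta\rangle,\qquad H\mathbf 1=0,\quad b>0,\quad L=\lambda_{\max}(H),\quad\gamma=\eta L/b. \tag{3}$$

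Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $\mathbf 1^\perp$. For $d=2$ and $H=L\Pi$, this is the rotated valley of [1, Appendix D] up to reflecting a coordinate, with the same $\gamma$. That model has no uphill orbit for any norm or filter (Proposition 6). One more dimension is enough.

**Theorem 1 (`Signum` climbs a three-dimensional valley).** *Let $d=3$, $H=L\Pi$, $\beta\in(0,1)$ and $\gamma>12/(\beta(1-\beta))$. For $\theta_0$ in a nonempty open set, `Signum` with the standard initialization satisfies*

$$f(\theta_t)=f(\theta_0)+b\eta t\qquad\text{for all }t\text{ divisible by }3.$$

*On the same loss, `SignGD` satisfies $f(\theta_t)\le f(\theta_0)+3\eta^2L$ for all $t$ and all $\theta_0$.*

The effect also occurs on losses that are bounded below, and from random starting points.

**Corollary 2 (Escape from a minimizer).** *Let $f$ on $\mathbb R^{3k}$ be the sum, over $k$ blocks of coordinates, of $\frac L2\|\Pi\theta\|_2^2+\frac\mu6\langle\mathbf 1,\theta\rangle^2$, where $0<\mu\le L$. Its condition number is $\kappa=L/\mu$. Draw $\theta_0\sim\mathcal N(0,\eta^2I)$. For each $\beta\in(0,1)$ there is $c_\beta>0$ such that, if $\kappa\ge1/c_\beta$, then with probability at least $1-2e^{-c_\beta k}$:*

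*(i) the loss of `SignGD` never exceeds $6k\eta^2L$;*

*(ii) the loss of `Signum` with the standard initialization reaches $c_\beta\kappa\,k\eta^2L$.*

Theorem 1 needs $\gamma$ beyond the window $2(1+\beta)/(1-\beta)$, so one might hope that raising $\beta$ removes the problem. It does not.

**Theorem 3 (The safe stepsize stays bounded as $\beta\to1$).** *If $\gamma\le2$, `Signum` has no uphill orbit on any loss (3). For every $\beta$ sufficiently close to $1$, it has a strict uphill orbit on a loss (3) with $\operatorname{rank}H=4$ and $\gamma<94$. On this orbit the loss rises by $b\eta d/5$ per step on average.*

Descending the valley at full speed lowers the loss by $b\eta d$ per step, so this orbit climbs at one fifth of full speed.

## 3. Which momentum filters are safe

The EMA is only one filter, and others could be designed to avoid skewing the buffer. The next theorem shows that any such design gives up the larger stability window. Negative weights are allowed.

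**Theorem 4 (Every filter that delays oscillation climbs).** *If $\rho^\star(w)>2$, then $w$ climbs.*

For nonnegative weights there is a complete classification. Call $w$ *palindromic* if, for some integer $n\ge0$, we have $w_j=w_{n-j}$ for all $j\in\mathbb Z$. Write $S=\max_{\|u\|\le1}u^\top Hu$.

**Theorem 5 (Classification of averaging filters).** *Let $w$ be a filter with nonnegative weights.*

*(i) If $w$ is palindromic, put $N=n+1$. For every norm, convex quadratic, initialization and choice of maximizers in (1),*

$$f(\theta_t)\le\tfrac12\big(f(\theta_0)+f(\theta_N)\big)+\tfrac34N^3\eta^2S\qquad(t\ge2N).$$

*Without momentum, $f(\theta_t)\le f(\theta_0)+\eta^2S$ for all $t\ge0$.*

*(ii) If $w$ is not palindromic, then $w$ climbs.*

Vanilla NSD is palindromic and has $\rho^\star=2$, so the constant in Theorem 4 is sharp. A uniform sliding window never climbs, and therefore cannot widen the stability window. Every averaging filter with infinite memory climbs.

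## 4. Conclusion

Among filters that never drive the sign oracle uphill on a convex quadratic, the largest stability window is attained by using no momentum. The models of [1] cannot show this trade-off, because they have only one sharp direction.

Our results concern constant stepsizes. Theorem 1 and Corollary 2 start from an empty buffer. The orbits in Theorems 3–5 start from an open set of states with a warm buffer, and the dimension may depend on the filter. We make no claim about how often neural network training meets such orbits.

## Appendix A. Related work

**Momentum in valleys.** Both [1] and Lu et al. [12] derive acceleration along a valley from a larger stability window, the latter for unnormalized heavy-ball momentum. Gonon et al. [6] show that exact polar steps can confine `Muon` to a lattice and prevent convergence on simple quadratics. Goujaud et al. [7] construct heavy-ball cycles on nonquadratic convex functions. Our circulant constructions are in the spirit of their cyclically symmetric examples.

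**Failures of sign-type methods.** The counterexamples of Karimireddy et al. [10] use noise or nonsmoothness, and those of Parshakova et al. [13] concern convex Lipschitz losses. Smirnova and Kravatskiy [15] obtain ascent on linear losses by composing the sign and polar maps, which destroys the steepest-descent property regardless of momentum.

Two constructions are closer to Theorem 1. Heilman and Mohanty [8] force a period-three sign pattern on signed momentum using a changing sequence of linear losses. A stochastic lower bound of Tao et al. [16] uses a gradient with a constant longitudinal part and a rotating transverse part. In our examples the oscillation sustains itself on one noiseless convex quadratic, and Theorems 4 and 5 cover whole classes of filters.

**Energies and multipliers.** Cosnard et al. [4] show that a threshold automaton with symmetric memory coefficients has an energy function. Theorem 5(i) adapts that idea to arbitrary norms and quadratics. The function $M$ in Lemma 11 is a Zames–Falb multiplier [17], and the duality between such multipliers and periodic counterexamples is known in absolute stability theory [11, 14]. There the nonlinearity is constructed to fit the orbit. Here it must be the sign map, the Hessian must be positive semidefinite, and the orbit must raise the loss.

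## Appendix B. Analysis of `Signum` on the three-dimensional valley

### B.1. Two sharp directions are necessary

**Proposition 6 (Cases without uphill orbits).** *No filter has an uphill orbit if the norm is Euclidean or if $\operatorname{rank}H\le1$. In particular, there is none in dimension $d\le2$.*

**Proof of Proposition 6.** On an uphill orbit, $r=-\eta\sum_{t=0}^{K-1}u_t$ is a nonzero element of $\ker H$. Hence $d\le2$ implies $\operatorname{rank}H\le1$. Since $m_t\in-c+\operatorname{range}H$, the gain per period is $-\langle c,r\rangle=\langle m_t,r\rangle>0$ for every $t$.

In the Euclidean case this gives $\langle u_t,r\rangle>0$. Summing over a period gives $-\|r\|_2^2/\eta>0$, a contradiction.

Now suppose $\operatorname{range}H=\mathbb Ra$ with $a\ne0$. Choose $v$ in the unit ball with $\langle a,v\rangle=\|a\|_*$, the dual norm of $a$. We can write $m_t=p_ta+q$ with a fixed $q$ satisfying $\langle q,v\rangle=0$. Then

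$$\langle m_t,u_t\rangle\ge|\langle m_t,v\rangle|=|p_t|\,\|a\|_*\ge p_t\langle a,u_t\rangle,$$

so $\langle q,u_t\rangle\ge0$. If $H=0$, the same conclusion holds with $q=m_t$. In both cases the gain $\langle q,r\rangle$ is nonpositive, a contradiction. ∎

### B.2. A self-sustaining three-cycle

Index the coordinates by $i\in\{0,1,2\}$. Let $\pi$ and $s$ be the $3$-periodic sequences with values $(1,0,-1)$ and $(1,1,-1)$ at $0,1,2$. Put $a=2\eta L/3$ and $\delta=a\beta(1-\beta)/4$.

**Lemma 7 (Sign margin).** *For all $t\ge1$ and $n\in\mathbb Z$,*

$$s(n)\sum_{j=0}^t\beta^j\pi(n-j)\ge\frac{\beta(1-\beta)}4\sum_{j=0}^t\beta^j.$$

**Proof of Lemma 7.** The sequence $j\mapsto s(n)\pi(n-j)$ repeats one of $(1,-1,0)$, $(0,1,-1)$ and $(1,0,-1)$. Split $\{0,\dots,t\}$ into consecutive triples, the last possibly incomplete. If the last group is a single zero term, merge it with the preceding group, which exists because $t\ge1$.

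A group starting at $j$ contributes at least $\beta(1-\beta)\beta^j$ to the left side. Its total weight is at most $4\beta^j$. Summing over the groups proves the claim. ∎

For $0<b<\delta/2$, let $\mathcal U_b$ be the set of $\theta\in\mathbb R^3$ for which $e=L\Pi\theta-a(1,0,-1)$ satisfies $\|e\|_\infty<\delta-b$ and $e(1)>b$. This set is open and invariant under translation along $\mathbf 1$. It is nonempty, since $e=(-\delta/4,\delta/2,-\delta/4)$ qualifies.

**Proposition 8 (The drift ignores small slopes).** *Let $f(\theta)=\frac L2\|\Pi\theta\|_2^2+h(\theta)$ with $h$ differentiable. Run `Signum` from $\theta_0\in\mathcal U_b$ with the standard initialization. If $\|\nabla h(\theta_j)\|_\infty\le b$ for all $j<t$, then*

$$(L\Pi\theta_t)(i)=a\pi(t+i)+e(i),\qquad\langle\mathbf 1,\theta_t\rangle=\langle\mathbf 1,\theta_0\rangle-\eta t. \tag{4}$$

**Proof of Proposition 8.** We use induction, the case $t=0$ being the definition of $e$. Suppose that (4) and the gradient bound hold at times $0,\dots,t$. At those times $g_j(i)=a\pi(j+i)+\xi_j(i)$, where $\xi_j=e+\nabla h(\theta_j)$ satisfies $\|\xi_j\|_\infty<\delta$.

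We claim that $s(t+i)m_t(i)>0$. For $t=0$ this follows from $\delta<a$ and $\xi_0(1)>0$. For $t\ge1$, Lemma 7 gives

$$s(t+i)m_t(i)\ge(1-\beta)\sum_{j=0}^t\beta^j\big(\delta-\|\xi_{t-j}\|_\infty\big)>0.$$

Thus $u_t(i)=s(t+i)$ and $\langle\mathbf 1,u_t\rangle=1$. Coordinate $i$ of $L\Pi\theta$ changes by $-\eta L(s(t+i)-\frac13)$, which equals $a\pi(t+i+1)-a\pi(t+i)$. This is (4) at time $t+1$. ∎

**Proof of Theorem 1.** The hypothesis on $\gamma$ says that $b<\delta/2$. Apply Proposition 8 with $h=-b\langle\mathbf 1,\cdot\rangle$. The quadratic part of the loss has period three, and the linear part rises by $b\eta$ at each step. The `SignGD` bound is Theorem 5(i) with $S\le3L$. ∎

The same argument covers the oracle input $(1-\tau)g_t+\tau m_t$ for $\tau\in(0,1]$. This includes Nesterov momentum and `Lion` with $0<\beta_1\le\beta_2$. Indeed, $s(n)\pi(n)\ge0$, so it suffices to replace $\delta$ by $\tau(1-\beta)\delta$ in the conditions on $b$ and $e$.

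**Proof of Corollary 2.** Take $b=\delta/3$. Call a block good if it starts in $\mathcal U_b$ with $-\eta<\langle\mathbf 1,\theta_0\rangle<0$. Blocks are good independently, with a probability $p>0$ that depends only on $\beta$. By Chernoff bounds, outside an event of probability $2e^{-c_\beta k}$ there are at least $pk/2$ good blocks and $\|\theta_0\|_2^2\le6k\eta^2$.

Then $f(\theta_0)\le3k\eta^2L$. Since $S\le3kL$, Theorem 5(i) gives (i).

Let $T=\lfloor3b/(\mu\eta)\rfloor$, which is at least $1$ when $\kappa$ is large in terms of $\beta$. In a good block, (4) at a time $t<T$ gives $\|\nabla h(\theta_t)\|_\infty\le\mu\eta(t+1)/3\le b$. So (4) holds up to time $T$, when the loss of that block is at least $\mu\eta^2T^2/6\ge3b^2/(8\mu)$. Every block has nonnegative loss and $b=\beta(1-\beta)\eta L/18$, so (ii) follows. ∎

## Appendix C. Analysis of `Signum` with large momentum

**Proof of Theorem 3.** Write $\varepsilon=1-\beta$.

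*No ascent for $\gamma\le2$.* On a two-sided orbit with periodic gradients, $\langle\mathbf 1,m_t\rangle=-bd$, so $\|m_t\|_1\ge bd$. Also $g_t=m_t+\frac\beta\varepsilon(m_t-m_{t-1})$. Therefore

$$f(\theta_{t+1})-f(\theta_t)\le-\eta\|m_t\|_1-\frac{\eta\beta}{\varepsilon}\big(\|m_t\|_1-\|m_{t-1}\|_1\big)+\frac{\eta^2Ld}2.$$

The average of the right side over a period is at most $\eta bd(\gamma/2-1)\le0$.

*The sign pattern.* All limits below are as $\beta\to1$. Choose an integer $k=k(\beta)$ such that $d=5k$ and $\omega=2\pi/d$ satisfy $\varepsilon/\omega^2\to3/5$. Put $\phi_n=(n+\frac12)\omega$, $x_0=\cos(2\pi/5)$ and $b=x_0^2$. Since $4x_0^2+2x_0=1$,

$$Y(\phi):=-b-\cos\phi-\tfrac12\cos2\phi=(x_0-\cos\phi)(1+x_0+\cos\phi).$$

The only zeros of $Y$ modulo $2\pi$ are $\pm2\pi/5$. They are simple, and each lies midway between two consecutive $\phi_n$. Hence

$$\frac1\omega\min_n|Y(\phi_n)|\to\frac{\sin(2\pi/5)+\sin(4\pi/5)}2>0.769. \tag{5}$$

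Set $u_t(i)=\operatorname{sgn}Y(\phi_{t+i})$ for $i\in\mathbb Z_d$. The sign is negative exactly when $t+i\in\{-k,\dots,k-1\}$ modulo $d$, so $\langle\mathbf 1,u_t\rangle=d/5$.

For $j=1,2$, let $\Pi_j$ project onto the span of the cosine and sine vectors of frequency $j\omega$. Summing the cosines gives

$$(\Pi_ju_t)(i)=-a_j\cos(j\phi_{t+i}),\qquad a_j=\frac{4\sin(2\pi j/5)}{d\sin(j\omega/2)}\to\frac{4\sin(2\pi j/5)}{\pi j}>0.$$

*The Hessian.* Let $z_j=e^{-\mathrm ij\omega}$. For the EMA,

$$-\frac1{G(z_j)}=\frac{(1+\beta)(1-\cos j\omega)}\varepsilon-\mathrm i\sin j\omega.$$

So $G(z_j)=-|G(z_j)|e^{\mathrm i\vartheta_j}$, with $|G(z_j)|\to3/(5j^2)$ and $\vartheta_j/\omega\to3/(5j)$. Define

$$H=\lambda_1\Pi_1+\lambda_2\Pi_2,\qquad\eta\lambda_j=\frac1{ja_j|G(z_j)|}\to\frac{5\pi j^2}{12\sin(2\pi j/5)}.$$

Then $H\succeq0$ has rank four and $H\mathbf 1=0$. Eventually $L=\lambda_2$, and

$$\gamma\to\frac{5\pi}{3\sin(4\pi/5)\cos^2(2\pi/5)}<93.4.$$

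*Consistency.* The recursion $g_{t+1}=g_t-\eta Hu_t$ has the periodic solution

$$g_t(i)=-b+\sum_{j=1}^2\eta\lambda_ja_j\operatorname{Re}\Big(\frac{z_j}{1-z_j}e^{\mathrm ij\phi_{t+i}}\Big).$$

Since $g_0\in-b\mathbf 1+\operatorname{range}H$, these are the gradients along a sequence with $\theta_{t+1}=\theta_t-\eta u_t$. Filtering multiplies mode $j$ by $W(z_j)$, so

$$m_t(i)=-b-\cos(\phi_{t+i}+\vartheta_1)-\tfrac12\cos(2\phi_{t+i}+\vartheta_2).$$

This differs from $Y(\phi_{t+i})$ by at most $\vartheta_1+\vartheta_2/2=(0.75+o(1))\omega$. By (5), $\operatorname{sgn}(m_t)=u_t$ with no zero coordinate once $\beta$ is close to $1$. The quadratic part of the loss is periodic, and the linear part rises by $b\eta d/5$ at each step. ∎

## Appendix D. Analysis of general filters

### D.1. A Fourier criterion for climbing

The first lemma lets the sign oracle imitate the rule that selects the largest coordinate.

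**Lemma 9 (Lifting to the cube).** *Let $v_0,\dots,v_{K-1}$ be a basis of $\mathbb R^K$ with $v_t(t)>|v_t(s)|$ for $s\ne t$, where $K\ge2$. There is a $2^K\times K$ matrix $B$ such that, for every $t$, the vector $Bv_t$ has no zero entry and $B^\top\operatorname{sgn}(Bv_t)$ is the standard basis vector $e_t$.*

**Proof of Lemma 9.** Index the rows by $x\in\{\pm1\}^K$ and define $B$ on the basis by

$$(Bv_t)(x)=2^{-K}v_t(t)\,x_t\prod_{s\ne t}\Big(1+x_sx_t\frac{v_t(s)}{v_t(t)}\Big).$$

Every factor in the product is positive, so $u_t:=\operatorname{sgn}(Bv_t)$ is the vector $x\mapsto x_t$. Expanding the product and summing over $x$ gives $\langle Bv_t,u_s\rangle=v_t(s)$ for all $s,t$. Thus $B^\top u_s-e_s$ is orthogonal to a basis, and so it vanishes. ∎

Let $\mathbb T$ be the unit circle. For $\psi(z)=\sum_{j\in\mathbb Z}p_jz^j$ with real summable coefficients, let $R_\psi(j)$ be the coefficient of $z^j$ in $(1-z)W(z)\psi(z)$. Call $\psi$ *admissible* if $p_{-j}=p_j$ and $\psi\ge0$ on $\mathbb T$.

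**Proposition 10 (Climbing criterion).** *The filter $w$ climbs if some admissible $\psi$ satisfies*

$$R_\psi(0)>\sup_{j\ne0}|R_\psi(j)|. \tag{6}$$

**Proof of Proposition 10.** We build a periodic orbit in $\mathbb R^K$ and then lift it. Adding a small constant to $\psi$ preserves (6), so assume $\psi>0$.

The function $W$ is analytic near the closed disk and $W(1)=1$, so it has finitely many zeros on $\mathbb T$. For all large primes $K$, it therefore has no zero at a $K$-th root of unity.

Let $\bar p$ and $\bar R$ be the sums of $p$ and $R_\psi$ over residue classes modulo $K$. For $|j|<K/2$ we have $|\bar R(j)-R_\psi(j)|\le\sum_{|l|>K/2}|R_\psi(l)|$. So we can fix a large prime $K$ and a small $b>0$ with

$$\bar R(0)-b>|\bar R(j)-b|\qquad(j\not\equiv0\bmod K). \tag{7}$$

For $s,t\in\mathbb Z_K$ define

$$y_t(s)=\bar p(t-s)-\bar p(t-s-1)-b,$$

$$C(s,t)=2\bar p(t-s)-\bar p(t-s-1)-\bar p(t-s+1).$$

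Then $y_{t+1}=y_t-Ce_t$. The matrix $C$ is a symmetric circulant with eigenvalues $|1-\xi|^2\psi(\xi)$ for $\xi^K=1$. Hence $C\succeq0$ and $C\mathbf 1=0$.

The filtered vectors $v_t=\sum_jw_jy_{t-j}$ have entries $v_t(s)=\bar R(t-s)-b$. They form a circulant matrix whose eigenvalues are $-Kb$ and the numbers $(1-\xi)W(\xi)\psi(\xi)$ for $\xi^K=1$, $\xi\ne1$. None of these is zero, so the $v_t$ form a basis. By (7), Lemma 9 supplies $B$ and $u_t=\operatorname{sgn}(Bv_t)$.

Take $\eta=1$ and

$$f(\theta)=\tfrac12\theta^\top BCB^\top\theta+\langle By_0,\theta\rangle,\qquad\theta_0=0,\qquad\theta_{t+1}=\theta_t-u_t\quad(t\in\mathbb Z).$$

Since $B^\top u_t=e_t$, we get $g_t=By_t$ and $m_t=Bv_t$. The sequence thus solves (1) for the sign oracle, with no zero coordinate in any $m_t$. Over one period $B^\top\theta$ changes by $-\mathbf 1\in\ker C$, so $f$ changes by $-\langle y_0,\mathbf 1\rangle=Kb>0$. ∎

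### D.2. Averaging filters

**Proof of Theorem 5(i).** We construct an energy that stays within a constant of the average of two loss values. Write $f_t=f(\theta_t)$ and

$$Q(x,y)=\tfrac12x^\top Hy-\tfrac12\langle c,x+y\rangle=\frac{f(x)+f(y)}2-\frac14(x-y)^\top H(x-y).$$

This function is symmetric, and $Q(x,y)-Q(x',y)=\frac12\langle\nabla f(y),x-x'\rangle$. For $t\ge N$ set

$$V_t=\sum_{j=0}^nw_j\Bigg[\sum_{s=t-n+j}^{t}Q(\theta_s,\theta_{s-j-1})-\sum_{s=t-n+j}^{t-1}Q(\theta_s,\theta_{s-j})\Bigg].$$

From time $t$ to time $t+1$, the bracket changes by

$$Q(\theta_{t+1},\theta_{t-j})-Q(\theta_t,\theta_{t-j})+Q(\theta_{t-n+j},\theta_{t-n})-Q(\theta_{t-n+j},\theta_{t-N}).$$

This equals $-\frac\eta2\big(\langle g_{t-j},u_t\rangle+\langle g_{t-n+j},u_{t-N}\rangle\big)$. Using $w_j=w_{n-j}$, we obtain

$$V_{t+1}-V_t=-\tfrac\eta2\langle m_t,u_t+u_{t-N}\rangle\le0, \tag{8}$$

because $-u_{t-N}$ is a competitor in the maximization that defines $u_t$.

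Next, substitute the second expression for $Q$ into $V_t$. The loss values in each bracket telescope to $\frac12(f_t+f_{t-N})$. Each of the two remaining sums has at most $N$ terms, all in $[0,N^2\eta^2S/4]$, and the sums enter with opposite signs. Hence

$$\big|V_t-\tfrac12(f_t+f_{t-N})\big|\le\tfrac14N^3\eta^2S. \tag{9}$$

It remains to bound single steps. Since $H\succeq0$, we have $|u^\top Hu'|\le S$ on the unit ball, so $\langle g_{t-j},u_t\rangle\le\langle g_t,u_t\rangle+j\eta S$ for $0\le j\le t$. A palindromic filter has $\sum_jjw_j=n/2$. For $t\ge n$ it follows that $0\le\langle m_t,u_t\rangle\le\langle g_t,u_t\rangle+n\eta S/2$, and therefore

$$f_{t+1}-f_t\le-\eta\langle g_t,u_t\rangle+\tfrac12\eta^2S\le\tfrac12N\eta^2S. \tag{10}$$

For $t\ge2N$, (10) gives $f_t\le\frac12(f_t+f_{t-N})+\frac14N^2\eta^2S$. Combining this with (8), and with (9) at times $t$ and $N$, proves the first bound. When $n=0$, (10) also gives $f_1\le f_0+\frac12\eta^2S$, and the second bound follows. ∎

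**Proof of Theorem 5(ii).** We verify (6) by correlating the filter with itself. Every nontrivial shift of $w$, and by hypothesis every reflection, differs from $w$ and has the same $\ell_2$ norm. Its inner product with $w$ is therefore smaller than $\|w\|_2^2$. These inner products tend to zero as the offset grows, so

$$\Gamma:=\max\Big\{\sup_{j\ne0}\sum_kw_kw_{k+j},\ \sup_n\sum_kw_kw_{n-k}\Big\}<\|w\|_2^2.$$

Choose $J$ with $\sum_{k\le J}w_k^2>\Gamma$, and put $\chi(z)=\sum_{k\le J}w_k\sum_{|l|\le k}z^l$. Then $|\chi|\le2J+1$ on $\mathbb T$, and

$$R_\chi(j)=\sum_{k\le J}w_kw_{j+k}-\sum_{k\le J}w_kw_{j-1-k}.$$

Thus $R_\chi(0)>\Gamma$. For $j\ne0$ both sums lie in $[0,\Gamma]$, so $|R_\chi(j)|\le\Gamma$.

To restore nonnegativity we add a Poisson kernel. For $0<r<1$ and $z\in\mathbb T$, let

$$\psi_r(z)=\frac1{1-r}\sum_{j\in\mathbb Z}r^{|j|}z^j=\frac{1+r}{|1-rz|^2}>\frac12.$$

The coefficients of $(1-z)\psi_r$ are $r^{|j|}$ for $j\le0$ and $-r^{j-1}$ for $j\ge1$. Hence $R_{\psi_r}(0)=W(r)$ and $|R_{\psi_r}(j)|\le1$ for all $j$.

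With $\delta=1/(4J+2)$, the function $\psi=\psi_r+\delta\chi$ is admissible and

$$R_\psi(0)-\sup_{j\ne0}|R_\psi(j)|\ge W(r)-1+\delta\big(R_\chi(0)-\Gamma\big).$$

The right side is positive for $r$ close to $1$, and Proposition 10 applies. ∎

### D.3. Filters with a larger stability window

For signed filters we argue by duality.

**Lemma 11 (Multiplier alternative).** *Suppose no admissible $\psi$ satisfies (6). Then there are real numbers $(\lambda_j)_{j\ne0}$ with $\sum_j|\lambda_j|\le1$ such that $M(z)=1-\sum_{j\ne0}\lambda_jz^j$ satisfies*

$$\operatorname{Re}\big(M(z)G(z)\big)\ge0\qquad(z\in\mathbb T\setminus\{1\}). \tag{11}$$

**Proof of Lemma 11.** In the real sequence space $c_0(\mathbb Z)$, the convex cone $\{R_\psi:\psi\text{ admissible}\}$ is disjoint from the open convex cone $\{R:R(0)>\sup_{j\ne0}|R(j)|\}$. By the Hahn–Banach theorem, some nonzero $\ell\in\ell_1(\mathbb Z)$ is nonpositive on the first cone and nonnegative on the second.

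The latter property forces $\ell_0\ge\sum_{j\ne0}|\ell_j|$. Normalize $\ell_0=1$ and set $M(z)=\sum_j\ell_jz^{-j}$. On $\mathbb T$ we have $(1-z)W=-|1-z|^2G$. With normalized arc length, every admissible $\psi$ thus satisfies

$$0\ge\sum_j\ell_jR_\psi(j)=-\int_{\mathbb T}\operatorname{Re}(MG)\,|1-z|^2\psi.$$

The function $\operatorname{Re}(MG)|1-z|^2$ is continuous and invariant under conjugation. By Fejér's theorem, admissible functions uniformly approximate every continuous nonnegative function with this symmetry. This gives (11). ∎

**Lemma 12 (Boundary poles).** *Let $E\subset\mathbb T$ be finite. Let $F$ be analytic in the open unit disk and continuous on the closed disk minus $E$. Suppose that $F(0)=0$, that $\operatorname{Re}F\ge0$ on $\mathbb T\setminus E$, and that $r_\xi=\lim_{z\to\xi}(1-z/\xi)F(z)$ exists for each $\xi\in E$. Then every $r_\xi$ is real and $\sum_\xi r_\xi\le0$. Equality forces $\operatorname{Re}F=0$ on $\mathbb T\setminus E$.*

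**Proof of Lemma 12.** We have $tF(\xi e^{\mathrm it})\to\mathrm ir_\xi$ as $t\to0$. Taking real parts for both signs of $t$ shows that $r_\xi$ is real.

Apply Cauchy's formula at $0$ to the unit disk with disks of radius $\varepsilon$ around $E$ removed. The indentation at $\xi$ contributes $r_\xi/2+o(1)$. If $\mathbb T_\varepsilon$ is the remaining part of the circle, then

$$0=\lim_{\varepsilon\to0}\int_{\mathbb T_\varepsilon}\operatorname{Re}F+\frac12\sum_\xi r_\xi.$$

The integrand is continuous and nonnegative, which proves the remaining claims. ∎

We also use the classical **Wiener–Hopf factorization** [5, Sections XII.2 and XVIII.3]. Let $X$ be an integer-valued random variable with finite nonzero mean. Let $A_+$ and $A_-$ be the possibly defective generating functions of the absolute strict ascending and descending ladder heights of the random walk with steps $X$. They are power series with nonnegative coefficients and $A_\pm(0)=0$. For a constant $q>0$,

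$$1-\mathbb E\zeta^X=q\,\big(1-A_+(\zeta)\big)\,\overline{\big(1-A_-(\zeta)\big)}\qquad(\zeta\in\mathbb T). \tag{12}$$

If $\mathbb EX>0$, then $A_+(1)=1$, $A_+'(1)<\infty$ and $A_-(1)<1$. If $\mathbb EX<0$, the roles are exchanged.

**Proof of Theorem 4.** By (2), the hypothesis $\rho^\star(w)>2$ implies

$$G(z)\notin(-\infty,-\tfrac12]\qquad(|z|\le1,\ z\ne1). \tag{13}$$

Suppose that $w$ does not climb. Proposition 10 and Lemma 11 then give a multiplier $M$ satisfying (11). We identify $M$ with a random walk, factor it, and contradict (13).

*Step 1: $G$ is negative somewhere on $\mathbb T$.* The function $G$ is nonconstant and $G(0)=0$, so it takes negative real values in the disk. Consider the set of points of the closed disk where $G$ is real and nonpositive. It is compact, by (13) and because $|G(z)|\to\infty$ as $z\to1$. By the open mapping theorem, the minimum of $G$ on this set is attained at some $z_*\in\mathbb T\setminus\{1\}$, and $G(z_*)<0$.

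*Step 2: the multiplier comes from a random walk.* By (11), $\operatorname{Re}M(z_*)\le0$. Since $\sum_j|\lambda_j|\le1$, this forces $\sum_j|\lambda_j|=1$ and $\lambda_jz_*^j=|\lambda_j|$ for every $j$.

Let $N$ be the greatest common divisor of the support of $\lambda$. On that support $z_*^j=\pm1$, so $\sigma:=z_*^N\in\{\pm1\}$. Define $X$ by $\Pr(X=k)=|\lambda_{Nk}|$ for $k\ne0$. Then

$$M(z)=1-\mathbb E(\sigma z^N)^X.$$

The support of $X$ has greatest common divisor $1$, so $\mathbb E\zeta^X\ne1$ for $\zeta\in\mathbb T\setminus\{1\}$.

*Step 3: $X$ has finite nonzero mean.* Put $z=z_*e^{\mathrm it/N}$, so that $\sigma z^N=e^{\mathrm it}$. For small $t$, $\operatorname{Re}G(z)$ stays below a negative constant and $\operatorname{Im}G(z)=O(t)$. Hence (11) gives, for a constant $C$,

$$\mathbb E(1-\cos tX)\le C|t|\,|\mathbb E\sin tX|. \tag{14}$$

Since $(\mathbb E\sin tX)^2\le2\,\mathbb E(1-\cos tX)$, the left side is at most $2C^2t^2$. Fatou's lemma yields $\mathbb EX^2<\infty$. Dividing (14) by $t^2$ and letting $t\to0$ now gives $\frac12\mathbb EX^2\le C|\mathbb EX|$. As $X$ never vanishes, $\mathbb EX\ne0$.

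*Step 4: factorization.* Apply (12) and set

$$F(z)=G(z)\,\frac{1-A_+(\sigma z^N)}{1-A_-(\sigma z^N)}.$$

We have $|A_\pm|<1$ in the open disk. By Step 2 and (12), $A_-\ne1$ on $\mathbb T\setminus\{1\}$. Thus $F$ is analytic in the open disk, is not identically zero, and satisfies $F(0)=0$. It extends continuously to $\mathbb T$, except possibly where $z=1$ or $\sigma z^N=1$. At the other points of $\mathbb T$,

$$MG=q\,|1-A_-(\sigma z^N)|^2F,$$

so $\operatorname{Re}F\ge0$ there.

*Step 5: each case is impossible.* First suppose $\mathbb EX>0$. Then $A_-(1)<1$, so Lemma 12 applies with $E=\{1\}$ and

$$r_1=\frac{1-A_+(\sigma)}{1-A_-(\sigma)}\ge0.$$

It follows that $r_1=0$ and that $\operatorname{Re}F=0$ on $\mathbb T\setminus\{1\}$. In particular $A_+(\sigma)=1$. Since $A_+'(1)<\infty$, the function $A_+$ is continuously differentiable on the closed disk, so $F$ extends continuously to $z=1$. The maximum principle now gives $\operatorname{Re}F\equiv0$. Hence $F\equiv F(0)=0$, a contradiction.

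So $\mathbb EX<0$. Then $A_+(1)<1$, $A_-(1)=1$ and $\nu:=A_-'(1)\in[1,\infty)$. If $\sigma=1$, then as $t\to0$,

$$t^2F(e^{\mathrm it})\to-\frac{1-A_+(1)}{N\nu}<0,$$

which contradicts $\operatorname{Re}F\ge0$.

Therefore $\sigma=-1$. Apply Lemma 12 with $E=\{1\}\cup\{\xi:\xi^N=-1\}$. The limits are

$$r_1=\frac{1-A_+(-1)}{1-A_-(-1)}\ge\frac{1-A_+(1)}2,\qquad r_\xi=\frac{1-A_+(1)}{N\nu}\,G(\xi)\quad(\xi^N=-1).$$

The lemma shows that each of these $N$ values $G(\xi)$ is real and that

$$\frac1N\sum_{\xi^N=-1}G(\xi)\le-\frac\nu2\le-\frac12.$$

One of them is then at most $-\frac12$, contradicting (13). Hence $w$ climbs. ∎
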